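# How Much Does a Change Cost? Optimal Bayesian Regret for Collaborative Dynamic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative dynamic bandits, users switch at unknown times among shared linear reward models drawn from a Dirichlet process. Li, Wu and Wang, who introduced this model, bound its Bayesian regret by $\tilde O(\sqrt T+S)$ for $T$ rounds and $S$ stationary periods. Their bound requires a reward gap between models, which the prior does not guarantee, and a strong regularity condition on the arms. Without these assumptions, the best available rate is $\sqrt{ST}$.

We remove both assumptions and show that, for a fixed dimension and prior, the optimal Bayesian regret is $\tilde\Theta(\sqrt T+S^{3/4}T^{1/4})$. A polynomial-time algorithm attains this rate for arbitrary change points and any distribution of arm sets whose arms do not vanish. Its leading term is the standard bound for a learner that is told every user's current model. The lower bound uses two arms and one user. Thus $\tilde O(\sqrt T)$ regret is achievable exactly when $S=\tilde O(T^{1/3})$.

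## 1 INTRODUCTION

A recommender system learns faster when it pools the feedback of users with the same taste. Pooling becomes risky when tastes change, because a user who has left a group unnoticed both receives poor recommendations and corrupts the group's estimate.

Li, Wu and Wang [15] model this situation by letting each user draw a new linear reward model from a shared Dirichlet process (DP) at every change point. Suppose there are $S$ stationary periods in total, $K$ models appear, and model $k$ is active in $T_k$ rounds. Their main theorem bounds the Bayesian regret of their algorithm, CoDBand, by

$$O\Big(\sigma d\log T\sum_{k=1}^K\sqrt{T_k}+KS\Big),\tag{1}$$

where $d$ is the dimension and $\sigma$ the noise level. The analysis assumes a fixed reward gap between models, and full-rank arms with a small sub-Gaussian variance. The change detector is tuned to the gap and to the shortest period.

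These assumptions exclude the hardest changes. Two random models may nearly agree on the arm being played while disagreeing about which arm is best. Only deliberate exploration reveals a switch between them quickly. Such a coincidence is rare, but a DP reuses its models, so one coincidence can affect a constant fraction of all changes.

In this work we determine the cost of these coincidences.

- **Upper bound.** With no gap, no eigenvalue or variance condition, and no minimum period length, we keep the first term of (1) and add a term of order $S^{3/4}T^{1/4}$ (Theorem 2). This term is smaller than the gap-free rate $\sqrt{ST}$ by a factor $(T/S)^{1/4}$. At $S=T^{1/3}$, regret falls from $T^{2/3}$ to $T^{1/2}$.
- **Lower bound.** Both $\sqrt T$ and $S^{3/4}T^{1/4}$ are necessary (Theorem 3). In particular, no algorithm satisfies (1) under the DP prior alone.
- **Separated models.** When a gap is known, we recover a bound of the form (1) for each fixed set of models, without regularity of the arms (Section 4.2).

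Our algorithm is different from CoDBand. It needs an upper bound on $S$, but not $K$, the DP concentration or the arm distribution. We do not claim that the polynomial factors in $d$ and $K$ in the second term are optimal.

## 2 RELATED WORK

Online clustering of bandits [7] pools users under separation and arm regularity assumptions. Li et al. [17] drop the variance condition for stationary users, but keep the separation and the minimum eigenvalue. The works closest to ours are CoDBand [15] and DyClu [16], which combine clustering with change detection and keep both kinds of assumption. Like DyClu, we use one homogeneity statistic for both tasks.

Without a gap, piecewise stationary bandits have worst-case regret of order $\sqrt{ST}$ [3, 8, 22]. For recurring environments, Zheng et al. [23] improve the dependence on the number of arms under sparse losses, and Hong et al. [12] obtain Bayesian regret $\tilde O(T^{2/3}\sqrt{KS})$ when the models are known. Neither goes below $\sqrt{ST}$. Forced exploration can be avoided if changes are assumed to affect the arms globally [13, 18]. We make no such assumption, and instead compute how often the prior hides a change. Averaging gap-dependent bounds over a prior goes back at least to Lai [14].

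Several of our components are borrowed:

- inverse gap weighting with a reweighted optimal design [4, 5, 24];
- uncertainty-weighted regression for corrupted rewards [11];
- randomly scheduled replays at several scales [3, 22];
- hiding a change in a little-explored window, for the lower bound [6].

To our knowledge, the rate $S^{3/4}T^{1/4}$ for this problem is new, as is the combination of these tools that attains it.

## 3 METHODOLOGY

We first describe the interaction and the prior, and then the algorithm.

### 3.1 Contextual bandits with changing users

In round $t\le T$, a user $u_t$ arrives with a finite set $\mathcal A_t$ of arms in the unit ball of $\mathbb R^d$. The sets are i.i.d. copies of a random set $\mathcal A$ with unknown distribution, which may be a single fixed set. The learner picks $x_t\in\mathcal A_t$ and observes $r_t=x_t^\top\theta_t+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,\sigma^2)$. The regret is

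$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta_t-x_t^\top\theta_t\Big).$$

Each user's visits are divided into consecutive *periods*, on which $\theta_t$ is constant. The order of users and the periods form the *schedule*, which is arbitrary, fixed in advance and unknown. There are at most $S\le T$ periods in total, and hence at most $S$ users. The learner knows $T$, $S$ and $\sigma$.

The distinct values of $\theta_t$ are the *models* $\phi_1,\dots,\phi_K$. Let $x_j^*(\mathcal A)$ be the best arm for $\phi_j$, with a fixed rule for ties. Define the *visibility*

$$\Delta=\min\Big\{1,\ \min_{j\ne k}\ \mathbb E_{\mathcal A}\big|x_j^*(\mathcal A)^\top(\phi_j-\phi_k)\big|\Big\}.$$

It measures how much a change shows on the arm that was best before the change.

### 3.2 The Dirichlet process prior

As in [15], $G\sim\mathrm{DP}(\alpha,\mathcal N(0,\lambda^{-1}I))$, and each period draws its parameter independently from $G$. We use two standard properties [2]. Given which periods share a model, the models are i.i.d. $\mathcal N(0,\lambda^{-1}I)$. Also, $K$ is a sum of at most $S$ independent Bernoulli variables with means $\alpha/(\alpha+i-1)$, so $\mathbb E[K^2]=\tilde O((1+\alpha)^2)$.

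Until Section 4.3, the models are fixed, $\|\phi_k\|\le1$ and $\sigma\le1$.

### 3.3 Audited Collaborative Bandit

The algorithm, ACBand, has a *core* that pools users and relies on changes being visible. Rare *audits* limit the damage when they are not.

Let $\ell=\lceil c_0\log(2dT)\rceil$. The constants $c_0,\dots,c_3$ are absolute and sufficiently large, and $\tilde O$ hides powers of $\ell$. Write $\|v\|_V^2=v^\top Vv$. By the Kiefer–Wolfowitz theorem [19, Ch. 21], every finite $A\subset\mathbb R^d$ has a distribution $\nu_A$, computable in polynomial time, with

$$\max_{x\in A}(x^\top v)^2\le 2d\,\mathbb E_{y\sim\nu_A}(y^\top v)^2\quad\text{for all }v.\tag{2}$$

The algorithm has one tuning parameter, a block length $n$. Set

$$\beta=2\sqrt{d\ell},\qquad \tau=34\sqrt d\,\beta,\qquad b=\sigma\sqrt{d\ell}+1,\qquad C=9S\tau\sqrt n .$$

#### 3.3.1 Serving a user alone

The routine $\mathrm{Solo}(m)$ keeps a forecast $\hat\theta_t$ in the unit ball. The forecast comes from Follow-the-Leading-History over Online Newton Step [9, 10], run on the losses $(x_t^\top\theta-r_t)^2$ with rewards clipped to $[-\sqrt\ell,\sqrt\ell]$. With $\gamma=\sqrt m/(d\ell)$, put

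$$g_t(x)=\max_{y\in\mathcal A_t}y^\top\hat\theta_t-x^\top\hat\theta_t,\qquad a_t(x)=1+\gamma g_t(x).$$

The routine draws $x$ from the design (2) for the rescaled arms $x/\sqrt{a_t(x)}$. It plays $x$ with probability $1/a_t(x)$, and otherwise plays an arm with $g_t=0$.

#### 3.3.2 The core

The core keeps a library of *entries*. Each entry has a fixed *reference* vector, used for testing, and a *shared learner*, used for choosing arms. A *window* $W$ is a run of consecutive visits of one user, counting only visits served by the core. Define

$$V_W=\sum_{t\in W}x_tx_t^\top,\qquad Z_W(\mu)=\Big\|\sum_{t\in W}x_t(r_t-x_t^\top\mu)\Big\|_{(I+V_W)^{-1}}.$$

We say that $\mu$ *passes* on $W$ if $Z_W(\mu)\le\tau$.

> **Algorithm 1 (core).** Each user is in one of three states and starts in the first.
>
> 1. **Alone.** Serve a *block* $W$ of $n$ visits with a fresh $\mathrm{Solo}(n)$. If some reference passes on $W$, attach the user to the oldest such entry. Otherwise start a survey with probability $1/S$, and a new block with the remaining probability.
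> 2. **Survey.** For a window $W$ of $n$ visits, draw $x_t\sim\nu_{\mathcal A_t}$. Store the *candidate* $\mu\in\arg\min_{\|\mu\|\le1}Z_W(\mu)$. Create an entry with reference $\mu$ if, in the seminorm $\|\cdot\|_{V_W}$, at least $2\ell$ stored candidates lie within $9\beta$ of $\mu$ and no reference lies within $46\beta$ of $\mu$. Return to state 1.
> 3. **Attached.** The entry's shared learner serves the user. After each reward, test the reference on every window that ends now, has length at most $n$, and lies within the current attachment. If a test fails, return to state 1.

A shared learner uses all the rounds $s$ that it has served. It keeps

$$U=I+\sum_s w_sx_sx_s^\top,\qquad \hat\phi=U^{-1}\sum_s w_sr_sx_s,\qquad w_s=\min\Big\{1,\frac{b}{C\|x_s\|_{U_s^{-1}}}\Big\},$$

where $U_s$ is the value of $U$ before round $s$. Its plausible arms are

$$\mathcal A_t'=\Big\{x\in\mathcal A_t:\ x^\top\hat\phi+2b\|x\|_{U^{-1}}\ge\max_{y\in\mathcal A_t}\big(y^\top\hat\phi-2b\|y\|_{U^{-1}}\big)\Big\}.$$

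It then tosses a fair coin. On heads it plays the plausible arm with the largest $\|x\|_{U^{-1}}$, and on tails it draws from $\nu_{\mathcal A_t'}$. The second choice exposes changes that are visible on the best arm.

#### 3.3.3 Audits

Let $L$ be the largest power of two not exceeding $T/S$. For each size $m\in\{1,2,4,\dots,L\}$, put

$$N_m=\sqrt{ST/m}\ \ge S,\qquad H_m=c_3d\ell\sqrt m .$$

Cut each user's core visits into consecutive *cells* of size $m$. When a cell is completed, audit it with probability $1/N_m$. An audit suspends the core for this user and serves the next $m$ visits with a fresh $\mathrm{Solo}(m)$. Audits requested together run in increasing order of size, so each ends within $2m$ visits of the end of its cell.

An audit records a *strike* if its total reward exceeds that of its cell by more than $2H_m$. Once any size has $3\ell$ strikes, ACBand *falls back*: each user is served by a separate $\mathrm{Solo}(L)$ until the end.

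Every step takes time polynomial in $T$, $d$ and the number of arms.

## 4 REGRET ANALYSIS

Lemmas 1–4 hold on a concentration event $\mathcal E$ of probability at least $1-1/T$, defined in Appendix A. Its complement adds at most 2 to the expected regret. Lemmas 2 and 3 describe the core with the fallback disabled. That run agrees with the actual run until the fallback occurs.

### 4.1 The components

**Lemma 1.**

(i) On any interval $J$ of its own rounds where the parameter is constant, $\mathrm{Solo}(m)$ has regret at most $c_1d\ell(\sqrt m+|J|/\sqrt m)$.

(ii) If a completed block $W$ has parameter $\phi_j$ throughout, then $\|\phi_j-\phi_k\|_{V_W}^2\ge n\Delta^2/(c_1d)-\ell$ for all $k\ne j$.

The core works when blocks are long enough to resolve the visibility, that is, when

$$n\Delta^2\ge c_2d^3\ell.\tag{3}$$

**Lemma 2.** Assume (3). Each entry can be assigned a model, its *owner*, so that:

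(i) No model owns two entries.

(ii) If an entry has reference $\mu$ and owner $\phi_j$, and $W$ is a window of length at most $n$ with constant parameter $\theta$, then $\big|Z_W(\mu)-\|\theta-\phi_j\|_{V_W}\big|\le\tau$.

(iii) There are $O(KS\ell)$ blocks and $O(K\ell)$ surveys.

**Lemma 3.** Under (3), the rounds served by the core have regret at most $\Lambda_1+\Lambda_2$, for deterministic quantities

$$\Lambda_1=O\Big((\sigma d\ell+\sqrt{d\ell})\sum_k\sqrt{T_k}\Big),\qquad \Lambda_2=\tilde O\Big(\frac{d^3S}{\Delta^2}+d^2KS\sqrt n+Kn\Big).$$

The overhead per period grows as $\sqrt n$ rather than $n$. This lets us choose $n$ large enough that (3) rarely fails. The next lemma does not need (3).

**Lemma 4.**

(i) The audits contribute $\tilde O(d\sqrt{T/S})$ to the expected regret.

(ii) All other rounds have total regret $\tilde O(d\sqrt{ST})$.

(iii) If the core, with the fallback disabled, has regret at most $c_3d\ell\sqrt{ST}$, then ACBand never falls back.

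### 4.2 Fixed models

**Theorem 1.** For every schedule, arm distribution and $n$, ACBand satisfies $\mathbb E[R_T]=\tilde O(d\sqrt{ST})$. If (3) holds, it also satisfies

$$\mathbb E[R_T]=O\Big((\sigma d\ell+\sqrt{d\ell})\sum_k\sqrt{T_k}\Big)+\tilde O\Big(\frac{d^3S}{\Delta^2}+d^2KS\sqrt n+Kn+d\sqrt{T/S}\Big).$$

*Proof.* The first claim is Lemma 4(i) and (ii). For the second, $\sum_k\sqrt{T_k}\le\sqrt{KT}\le\sqrt{ST}$, so $\Lambda_1\le\frac12c_3d\ell\sqrt{ST}$ for large $c_3$. If $\Lambda_2$ is also at most $\frac12c_3d\ell\sqrt{ST}$, there is no fallback, and Lemmas 3 and 4(i) give the bound. Otherwise the first claim gives $\mathbb E[R_T]=\tilde O(\Lambda_2)$. ∎

Suppose a lower bound $\Delta_0\le\Delta$ is known. Take $n=\lceil c_2d^3\ell/\Delta_0^2\rceil$ and run the core without audits. Lemma 3 gives regret

$$\Lambda_1+\tilde O\big(d^3S/\Delta_0^2+d^{7/2}KS/\Delta_0\big),$$

which has the form (1). This covers the usual assumptions. If models are $\gamma_0$ apart and every arm selection rule has $\mathbb E[xx^\top]\succeq\lambda_0I$, then $\Delta\ge\min\{1,\lambda_0\gamma_0\}$, because $|x^\top v|\ge(x^\top v)^2/\|v\|$.

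### 4.3 Bayesian regret

Let $\rho=\mathbb E\min_{x\in\mathcal A}\|x\|$. We assume only that $\rho>0$. Unit-norm arms have $\rho=1$, even if they are nearly collinear.

**Lemma 5.** If $K$ models are i.i.d. $\mathcal N(0,s^2I)$ with $s\le1$, then $\mathbb P(\Delta<\epsilon)\le4K^2\epsilon/(s\rho)$ for all $\epsilon>0$.

Roughly, visibility $\Delta$ costs $\min\{S/\Delta^2,\sqrt{ST}\}$. The two expressions meet at $\Delta=(S/T)^{1/4}$, and visibility this low has probability of order $(S/T)^{1/4}$. Multiplying by $\sqrt{ST}$ gives the rate in our main theorem.

**Theorem 2.** Let $T^{1/5}\le S\le T$. Run ACBand with $n=\lceil d\sqrt{T/S}\rceil$ on rewards divided by $B=\sigma+\sqrt{d\ell/\lambda}$. Under the DP prior, for every schedule and arm distribution,

$$\mathbb E[R_T]=O\Big((\sigma+\lambda^{-1/2})\,d\ell\ \mathbb E\sum_k\sqrt{T_k}\Big)+\tilde O\Big(\frac{d^2(d+\lambda\sigma^2)}{\rho\sqrt\lambda}\,\mathbb E[K^2]\ S^{3/4}T^{1/4}\Big).$$

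Since $S$ is only an upper bound, a smaller value can be replaced by $\lceil T^{1/5}\rceil$. The second term is then of order $T^{2/5}$.

*Proof.* Condition on which periods share a model. After scaling, the noise level is $\sigma/B\le1$, and the models are i.i.d. $\mathcal N(0,s^2I)$ with $s=1/(B\sqrt\lambda)\le1/\sqrt{d\ell}$. They all lie in the unit ball except with probability $T^{-4}$. By Cauchy–Schwarz, the exception contributes at most $2\sqrt{d/\lambda}$ in the original units.

Put $\kappa=4/(s\rho)\ge\sqrt d$ and $\delta=\sqrt{c_2d^3\ell/n}=\tilde\Theta(d(S/T)^{1/4})$. Condition (3) says that $\Delta\ge\delta$. By Lemma 5,

$$\mathbb P(\Delta<\delta)\le\kappa K^2\delta,\qquad \mathbb E\big[\Delta^{-2}\mathbf 1\{\Delta\ge\delta\}\big]\le\int_0^{\delta^{-2}}\kappa K^2y^{-1/2}\,dy=\frac{2\kappa K^2}{\delta}.$$

Use the first bound of Theorem 1 when $\Delta<\delta$, and the second otherwise. Apart from the leading term, the scaled regret is

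$$\tilde O\Big(\kappa K^2\big(\delta d\sqrt{ST}+d^3S/\delta\big)+d^2KS\sqrt n+Kd\sqrt{T/S}\Big)=\tilde O\big(\kappa d^2K^2S^{3/4}T^{1/4}\big).$$

The last step uses $\kappa\ge\sqrt d$, and $\sqrt{T/S}\le S^{3/4}T^{1/4}$ for $S\ge T^{1/5}$.

Now multiply by $B$. The leading coefficient becomes $\sigma d\ell+B\sqrt{d\ell}=O((\sigma+\lambda^{-1/2})d\ell)$, and $B\kappa=\tilde O((d+\lambda\sigma^2)/(\rho\sqrt\lambda))$. Averaging over the sharing pattern finishes the proof. ∎

The proof allows any distribution of sharing patterns. It therefore also covers finite mixtures and Pitman–Yor priors with a Gaussian base measure.

### 4.4 A matching lower bound

**Theorem 3.** Let $d\ge2$ and $2\le S\le T$. For every algorithm, there are two fixed unit-norm arms and a one-user schedule with at most $S$ periods such that, under the DP prior,

$$\mathbb E[R_T]\ge c\,\big(\sqrt T+S^{3/4}T^{1/4}\big),$$

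where $c>0$ depends only on $\alpha$, $\lambda$ and $\sigma$.

Since $\sum_k\sqrt{T_k}\le\sqrt{KT}$, Theorems 2 and 3 determine the rate. For fixed $d\ge2$, $\alpha$, $\lambda$, $\sigma$ and a fixed lower bound on $\rho$, the optimal Bayesian regret, in the worst case over schedules and arm distributions, is

$$\tilde\Theta\big(\sqrt T+S^{3/4}T^{1/4}\big).$$

The single choice $S=\lceil T^{1/3}\rceil$ gives $\tilde O(\sqrt T)$ regret for every schedule with at most that many periods.

## 5 CONCLUSIONS & FUTURE WORK

Under a Dirichlet process prior, the optimal Bayesian cost of a change is of order $(T/S)^{1/4}$. It comes from rare pairs of models that nearly agree on a best arm. Pooling users, watching for visible changes and auditing occasionally attains this cost while keeping the full benefit of collaboration in the leading term.

Our results are theoretical, and we have not evaluated ACBand empirically. Open questions include the optimal dependence on $d$ and $\alpha$, adaptation to an unknown $S$ above $T^{1/3}$, and whether Thompson sampling attains the same rate.

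## A THE CONCENTRATION EVENT

For a given sequence of length at most $T$, each statement below holds for all prefixes at once, except with probability $(2dT)^{-\Omega(c_0)}$.

**(F1)** Let $0\preceq X_i\preceq I$ be adapted $d\times d$ matrices, or scalars, with conditional means $\bar X_i$. Then

$$\sum X_i\preceq2\sum\bar X_i+\ell I,\qquad \sum\bar X_i\preceq2\sum X_i+\ell I.$$

This is Ville's inequality for the supermartingales $\operatorname{tr}\exp\sum_i(sX_i-(e^s-1)\bar X_i)$ with $s=\pm1$ [21].

**(F2)** Let $x_i$ and $w_i\in[0,1]$ be chosen before $\eta_i$, and let $U=I+\sum w_ix_ix_i^\top$. Then $\|\sum w_i\eta_ix_i\|_{U^{-1}}\le\sigma\sqrt{d\ell}$. Deterministically, $\sum w_i\|x_i\|^2_{U_i^{-1}}\le d\ell$, where $U_i$ is the matrix before step $i$ [1, Theorem 1 and Lemma 11].

**(F3)** Martingale differences $\xi_i$ that are conditionally sub-Gaussian with variance proxy 2 satisfy $|\sum_{i\le m}\xi_i|\le\sqrt{m\ell}$. If $e_i$ is chosen before $\eta_i$, then $2\sum e_i\eta_i\le\frac12\sum e_i^2+\ell$. Both follow from the usual exponential supermartingale.

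We apply these facts to $O(T^2)$ predictably selected sequences, each specified by a round and at most one further index. We do so for the runs with and without fallback. Let $\mathcal E$ be the event that all these applications hold and that $|r_t|\le\sqrt\ell$ for all $t$. For large $c_0$, a union bound gives $\mathbb P(\mathcal E)\ge1-1/T$.

## B PROOF OF LEMMA 1

For $\zeta$-exp-concave losses with gradients bounded by $\Gamma$ on the unit ball, the forecaster has regret $O((1/\zeta+\Gamma)d\log T)$ on every interval, against every fixed vector [9, 10]. Here $1/\zeta=O(\ell)$ and $\Gamma=O(\sqrt\ell)$.

Let $\theta$ be the parameter on $J$, and let $e_t=x_t^\top(\hat\theta_t-\theta)$. The guarantee reads $\sum_J(e_t^2-2e_t\eta_t)\le O(d\ell^2)$, so $\sum_Je_t^2=O(d\ell^2)$ by (F3). Let $M_t$ be the conditional mean of $x_tx_t^\top$ given the past and $\mathcal A_t$, and let $D_t=\|\hat\theta_t-\theta\|_{M_t}$. By (F1),

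$$\sum_{t\in J}D_t^2=O(d\ell^2).\tag{4}$$

Applying (2) to the rescaled arms gives

$$(x^\top v)^2\le2d\,a_t(x)\|v\|_{M_t}^2\quad\text{for all }x\in\mathcal A_t\text{ and all }v.\tag{5}$$

**(i)** Let $x^*$ be the best arm in round $t$, and $a_t^*=a_t(x^*)$. The conditional mean of $g_t(x_t)$ is at most $1/\gamma$, since $g_t/a_t\le1/\gamma$. By (5) and AM–GM, the conditional expected regret is at most

$$-g_t(x^*)+\frac1\gamma+\sqrt{2da_t^*}\,D_t+D_t\le-g_t(x^*)+\frac{2+a_t^*}\gamma+d\gamma D_t^2=\frac3\gamma+d\gamma D_t^2 .$$

Sum over $J$ using (4), and apply (F1) to pass to the realized regret.

**(ii)** Let $\hat x$ be greedy for $\hat\theta_t$. By (5),

$$g_t(x^*)\le(x^*-\hat x)^\top(\theta-\hat\theta_t)\le2\sqrt{2da_t^*}\,D_t.$$

Hence $a_t^*\le1+a_t^*/2+4d\gamma^2D_t^2$, and (4) gives $\sum_Wa_t^*=O(n)$.

Put $v=\phi_j-\phi_k$. If $n\Delta<4\ell$, the claim is trivial. Otherwise (F1) gives $\sum_W|x_j^*(\mathcal A_t)^\top v|\ge n\Delta/2-\ell\ge n\Delta/4$. By (5), Cauchy–Schwarz and (F1),

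$$(n\Delta/4)^2\le2d\sum_Wa_t^*\sum_W\|v\|_{M_t}^2\le O(dn)\big(\|v\|_{V_W}^2+\ell\big).\qquad∎$$

## C PROOF OF LEMMA 2

The schedule and the audit coins determine which rounds the core serves. In Appendices C and D we condition on these coins and count only core visits. The core then faces a fixed schedule with at most $S$ periods.

**Basic estimates.** For positive semidefinite $V$, the quantity $\|Vv\|_{(I+V)^{-1}}$ lies between $\|v\|_V-\|v\|$ and $\|v\|_V$. So on a window with constant parameter $\theta$, (F2) gives

$$\big|Z_W(\mu)-\|\theta-\mu\|_{V_W}\big|\le\sqrt{d\ell}+2\le\beta\quad\text{for all }\|\mu\|\le1.\tag{6}$$

Let $\Sigma_t=\mathbb E_{x\sim\nu_{\mathcal A_t}}xx^\top$ and $\Sigma=\mathbb E\Sigma_t$. Write $|v|=\|v\|_{n\Sigma}$, and let $\|v\|\le2$. By (F1), every completed survey $W$, even one containing changes, satisfies

$$\|v\|_{V_W}^2\le2|v|^2+\beta^2,\qquad |v|^2\le2\|v\|_{V_W}^2+\beta^2.\tag{7}$$

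By (2), and (F1) applied to the $\Sigma_t$, every window of length at most $n$ satisfies

$$\|v\|_{V_W}^2\le2d\,(2|v|^2+\beta^2).\tag{8}$$

Finally, (2) and (3) give, for $j\ne k$,

$$|\phi_j-\phi_k|^2\ge n\Delta^2/(2d)\ge(100\beta)^2.\tag{9}$$

**Clean surveys.** Call a completed block *clean* if the user has $n$ further visits, and these visits and the block lie in one period. The last visit of a period spoils at most two blocks, so at most $2S$ completed blocks are unclean.

Call a survey clean if it follows a clean block. Cleanliness is determined before the survey coin is tossed. By (F1), at most $4+\ell<2\ell$ surveys are unclean.

Let $\mu$ be the candidate from a clean survey $W$ of model $k$. Then $Z_W(\mu)\le Z_W(\phi_k)\le\beta$. So $\|\mu-\phi_k\|_{V_W}\le2\beta$ by (6), and $|\mu-\phi_k|\le3\beta$ by (7).

**(i)** Suppose a new candidate $\mu$ has $2\ell$ stored candidates within $9\beta$. One of them is clean, and by (7) it is within $13\beta$ of $\mu$ in $|\cdot|$. Thus $|\mu-\phi_k|\le16\beta$ for some $k$. By (9) this $k$ is unique, and we call $\phi_k$ the owner of $\mu$.

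Compare $\mu$ with an existing reference $\mu'$.

- If they have the same owner, then $|\mu-\mu'|\le32\beta$, so $\|\mu-\mu'\|_{V_W}\le46\beta$ by (7).
- If $\|\mu-\mu'\|_{V_W}\le46\beta$, then $|\mu-\mu'|\le66\beta$. Their owners are then within $98\beta$, and are equal by (9).

So $\mu$ creates an entry exactly when its owner has none. This proves (i).

Two clean candidates of the same model are within $6\beta$ in $|\cdot|$, and hence within $9\beta$ in $\|\cdot\|_{V_W}$. Therefore a model has an entry once $2\ell$ clean surveys of it have finished.

**(ii)** Since $|\mu-\phi_j|\le16\beta$, (8) gives $\|\mu-\phi_j\|_{V_W}\le33\sqrt d\,\beta$. Combine this with (6).

**(iii)** On a clean block of model $k$, Lemma 1(ii) and (3) give $\|\phi_k-\phi_j\|_{V_W}>2\tau$ for all $j\ne k$. By (ii), a reference passes on this block exactly when its owner is $\phi_k$. After attaching to that entry, the user stays attached until the period ends, again by (ii). So at most $S$ clean blocks end in an attachment.

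Now count the clean blocks of model $k$ that do not end in an attachment. Let $t$ be the last round at whose end model $k$ has no entry. All these blocks end by round $t$. Define a block's *deadline* as the time of the user's $n$-th subsequent visit.

At most one of these blocks per user has its deadline after $t$. Among the others, fewer than $2\ell$ started a survey, since those surveys are clean and finish by round $t$. Deadlines are determined before the survey coins are tossed. So (F1), applied for every fixed $k$ and $t$, bounds the number of these other blocks by $5S\ell$.

Adding the unclean and unfinished blocks gives $O(KS\ell)$ blocks in total. By (F1), they start $O(K\ell)$ surveys. ∎

## D PROOF OF LEMMA 3

Cut the blocks at change points. This leaves $O(KS\ell)$ pieces, each with regret $O(d\ell\sqrt n)$ by Lemma 1(i). The surveys cost $O(K\ell n)$. Both amounts fit within $\Lambda_2$, so it remains to treat attached users.

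A *foreign stretch* is a maximal window, within one period and one attachment, in which the user's model is not the entry's owner. It begins either at the start of a period or just after an unclean block. So there are at most $3S$ foreign stretches.

**Confidence sets.** We show by induction that, at the start of every round, an entry with owner $\phi_j$ satisfies

$$\|\hat\phi-\phi_j\|_U\le2b.\tag{10}$$

This holds for a new entry. Assume it holds for all entries at the start of rounds $1,\dots,t$. Consider a foreign stretch truncated at round $t$, with owner $\phi_j$ and actual model $\phi_k$, and put $v=\phi_j-\phi_k$.

In each round $s$ of the stretch, (10) implies $x_j^*(\mathcal A_s)\in\mathcal A_s'$, whichever arm set arrives. By (2) and the tails branch of the shared learner,

$$\mathbb E\big[(x_s^\top v)^2\mid\text{past}\big]\ge\frac1{4d}\,\mathbb E\big(x_j^*(\mathcal A)^\top v\big)^2\ge\frac{\Delta^2}{4d}.$$

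Suppose the reference passes on a prefix $W$ of the stretch with $|W|\le n$. Then $\|v\|_{V_W}\le2\tau$ by Lemma 2(ii), and (F1) gives $|W|\Delta^2/(4d)\le8\tau^2+4\ell\le9\tau^2$. Hence

$$|W|\le n_0:=36d\tau^2/\Delta^2\le n-1,$$

where the last step is (3). The stretch therefore has at most $n_0+1$ rounds.

The reference passes on the stretch without its last round. By Cauchy–Schwarz, the stretch has

$$\sum_s|x_s^\top v|\le2\tau\sqrt n+2\le3\tau\sqrt n.$$

Over all foreign stretches, these sums total at most $C$. By (F2) and $w_s\|x_s\|_{U^{-1}}\le b/C$, after round $t$ we have

$$\|\hat\phi-\phi_j\|_U\le\sigma\sqrt{d\ell}+1+\sum_sw_s\|x_s\|_{U^{-1}}\,|x_s^\top(\theta_s-\phi_j)|\le2b .$$

This completes the induction.

**Regret.** The foreign stretches contain $F\le3S(n_0+1)=\tilde O(d^3S/\Delta^2)$ rounds, each with regret at most 2.

Fix the entry owned by $\phi_k$. It serves at most $T_k+F_k$ rounds, where $F_k$ counts its foreign rounds. Let $\omega_t=\max_{x\in\mathcal A_t'}\|x\|_{U_t^{-1}}\le1$. In a round that is not foreign, both the played arm and the best arm are plausible, so (10) bounds the regret by $8b\omega_t$.

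By (F1), $\sum_t\omega_t\le4\sum_{\text{heads}}\omega_t+2\ell$. On heads we have $\omega_t=\|x_t\|_{U_t^{-1}}$, and either $w_t=1$ or $\omega_t=(C/b)w_t\omega_t^2$. So (F2) and Cauchy–Schwarz give

$$\sum_{\text{heads}}\omega_t\le\sqrt{d\ell(T_k+F_k)}+Cd\ell/b .$$

Since $b\sqrt{d\ell F_k}\le F_k+b^2d\ell$, the entry's regret is $O(b\sqrt{d\ell T_k}+F_k)+\tilde O(d^2S\sqrt n)$. Summing over at most $K$ entries proves the lemma. ∎

## E PROOF OF LEMMA 4

Here "visits" again includes audit rounds.

**(i)** The expected number of audits of size $m$ is at most $T/(mN_m)=\sqrt{T/(Sm)}$. The last visit of a period can lie in such an audit only if the audited cell ended within the previous $2m$ visits. There are at most two such cells. So the expected number of period ends inside these audits is at most $2S/N_m\le2$.

Each stationary piece of an audit costs at most $2c_1d\ell\sqrt m$ by Lemma 1(i). Since $m\le T/S$, each size contributes $O(d\ell\sqrt{T/S})$, and there are at most $\ell$ sizes.

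**What a strike measures.** Call a completed cell of size $m$ *stable* if the user has $2m$ further visits, and these visits and the cell lie in one period. The last of these visits is the cell's deadline. Each period end spoils at most three cells of a given size, so at most $3S$ of them are unstable.

Let $Q$ be a stable audited cell with parameter $\theta$ and regret $R(Q)$. Put $h=\mathbb E\max_{x\in\mathcal A}x^\top\theta$. By (F3), the total reward of $Q$ is within $\sqrt{m\ell}$ of $mh-R(Q)$. The same holds for the audit, with its own regret, which is at most $2c_1d\ell\sqrt m$. For $c_3\ge2c_1+2$, the difference of the two rewards is therefore within $H_m$ of $R(Q)$. Hence

$$R(Q)>3H_m\ \Longrightarrow\ \text{strike}\ \Longrightarrow\ R(Q)>H_m.\tag{11}$$

**(ii)** Let $t$ be the round in which the fallback is triggered, or $T$ if there is none. Call a cell completed by round $t$ *heavy* if its regret exceeds $3H_m$, and *light* otherwise.

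By (11), at most $3\ell$ heavy stable cells of size $m$ with deadline at most $t$ were audited. A cell's regret, stability and deadline are determined before its coin is tossed. So (F1), applied for every fixed $m$ and $t$, bounds the number of such cells by $7\ell N_m$. At most two completed cells per user have a later deadline. Including the unstable cells, there are at most $7\ell N_m+5S\le12\ell N_m$ heavy cells of size $m$.

Cells of different sizes are nested, and cells of size one are light. So the maximal light cells partition the core rounds up to $t$. A maximal light cell of size $m<L$ is half of a cell that is heavy or unfinished, so there are $O(\ell N_m)$ of them. There are at most $T/L\le2N_L$ cells of size $L$. The core's regret up to round $t$ is thus at most

$$\sum_mO(\ell N_m)\cdot3H_m=O(d\ell^3\sqrt{ST}).$$

After round $t$, Lemma 1(i) bounds the regret by $c_1d\ell(S\sqrt L+T/\sqrt L)=O(d\ell\sqrt{ST})$.

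**(iii)** The assumed bound equals $N_mH_m$ for every $m$. So at most $N_m$ cells of size $m$ have regret above $H_m$. By (11), only these cells and the at most $3N_m$ unstable ones can produce strikes. By (F1), at most $8+\ell<3\ell$ of them are audited. ∎

## F PROOF OF LEMMA 5

For $\epsilon>1$ the claim is trivial, so let $\epsilon\le1$. Fix $j\ne k$, condition on $\phi_j$, and write $x=x_j^*(\mathcal A)$ and $v=\phi_j-\phi_k$. Reweight the law of $\mathcal A$ by $\|x\|/\mathbb E\|x\|$, and let $\pi$ be the resulting law of $y=x/\|x\|$. This law does not depend on $\phi_k$, and

$$\mathbb E_{\mathcal A}|x^\top v|\ge\rho\,\mathbb E_{y\sim\pi}|y^\top v|.$$

If the left side is below $\epsilon$, then $\pi\{y:|y^\top v|\le2\epsilon/\rho\}\ge1/2$ by Markov's inequality.

For each unit vector $y$, the variable $y^\top v$ is Gaussian with variance $s^2$. By Fubini's theorem, the expectation over $\phi_k$ of the $\pi$-measure above is at most $4\epsilon/(\rho s\sqrt{2\pi})$. By Markov's inequality again, this measure reaches $1/2$ with probability at most $4\epsilon/(s\rho)$. A union bound over pairs finishes the proof. ∎

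## G PROOF OF THEOREM 3

It suffices to prove each term separately. Below, $c$ denotes positive constants depending only on $\alpha,\lambda,\sigma$.

**The term $S^{3/4}T^{1/4}$.** Use the arms $e_1,e_2$. Let $J=\lfloor S/2\rfloor$ and $q=\lfloor\sqrt{T/J}\rfloor$. Form $J$ epochs, each made of $q$ slots of $q$ rounds. Leftover rounds join the last period.

Each epoch has two periods. The second starts at the beginning of a slot chosen uniformly and independently, and the first is empty if slot 1 is chosen. We bound the regret averaged over this random schedule, which implies the same bound for some fixed schedule.

Write $G=\sum_k\pi_k\delta_{\psi_k}$ in stick-breaking form [20]. The atoms $\psi_k$ are i.i.d. Gaussian and independent of the weights, whose stick fractions are i.i.d. $\mathrm{Beta}(1,\alpha)$. Let $\mathcal C$ be the event that $\pi_1,\pi_2\ge1/4$ and

$$|e_1^\top\psi_1|\le\sigma,\quad |e_1^\top(\psi_1-\psi_2)|\le\frac\sigma{\sqrt q},\quad e_2^\top\psi_1\in[-4\sigma,-3\sigma],\quad e_2^\top\psi_2\in[3\sigma,4\sigma].$$

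The Gaussian density is bounded below on $[-4\sigma,4\sigma]$, so $\mathbb P(\mathcal C)\ge c/\sqrt q$. On $\mathcal C$, playing $e_2$ under $\psi_1$, or $e_1$ under $\psi_2$, costs at least $\sigma$.

Fix an epoch. Condition on atoms and weights in $\mathcal C$, and on the history before the epoch. The epoch's two parameters are still independent draws from $G$, and its change slot is still uniform.

Let $P_0$ be the law of the interaction when the parameter is $\psi_1$ throughout the epoch. Let $P_i$ be the law when it changes from $\psi_1$ to $\psi_2$ at the start of slot $i$. Define

- $m_i$, the expected number of plays of $e_2$ in slot $i$ under $P_0$;
- $m_i'$, the expected number of plays of $e_1$ in slot $i$ under $P_i$.

Restrict both laws to the history up to the end of slot $i$. The chain rule gives

$$\mathrm{KL}(P_0\|P_i)\le q\cdot\frac1{2q}+m_i\cdot\frac{(8\sigma)^2}{2\sigma^2}=\frac12+32m_i .$$

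The Bretagnolle–Huber inequality [19, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Apply it to $E=\{x_t=e_2\}$ and sum over the slot. This gives $m_i+m_i'\ge\frac q2e^{-1/2-32m_i}$, and therefore

$$m_i+\frac{m_i'}q\ge\max\Big\{m_i,\ \tfrac12e^{-1/2-32m_i}\Big\}\ge\frac1{32}.$$

The parameter pairs $(\psi_1,\psi_1)$ and $(\psi_1,\psi_2)$ each have probability at least $1/16$. So the epoch has conditional expected regret at least

$$\frac\sigma{16}\sum_{i=1}^q\Big(m_i+\frac{m_i'}q\Big)\ge\frac{\sigma q}{512}.$$

Regret is nonnegative off $\mathcal C$. Summing over epochs gives $\mathbb E[R_T]\ge cJ\sqrt q\ge cS^{3/4}T^{1/4}$, since $J\ge S/3$ and $q\ge\frac12\sqrt{T/J}$.

**The term $\sqrt T$.** Use a single period and the arms $\sqrt{1-1/T}\,e_1\pm T^{-1/2}e_2$. Let $z=e_2^\top\theta$. With probability at least $c$, we have $|z|\in[\sigma/2,\sigma]$. Condition on such a value of $|z|$ and on the other coordinates of $\theta$. The sign of $z$ is uniform and determines the best arm.

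The laws of the whole interaction under the two signs have divergence $2z^2/\sigma^2\le2$. By the Bretagnolle–Huber inequality, each round plays the wrong arm with probability at least $e^{-2}/4$. Each such play costs at least $\sigma/\sqrt T$. Hence $\mathbb E[R_T]\ge c\sqrt T$. ∎
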